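\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\mathbb{E}_{\mathrm R}}
\newcommand{\ET}{\mathbb{E}_{\mathrm T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\VT}{\operatorname{Var}_{\mathrm T}}
\newcommand{\pR}{p_{\mathrm R}}
\newcommand{\pT}{p_{\mathrm T}}
\newcommand{\hR}{\hat p_{\mathrm R}}
\newcommand{\hT}{\hat p_{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\VHT}{V_{\mathrm{HT}}}
\newcommand{\VDMi}{V_{\mathrm{DM},\infty}}
\newcommand{\VDMn}{V_{\mathrm{DM},n}}
\newcommand{\bVDM}{\bar V_{\mathrm{DM},n}}
\newcommand{\B}{\mathcal B_{n,m}}

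\title{Finite sample risk of a reweighted trial: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The participants of a Randomized Controlled Trial (RCT) often differ from the population that will receive the treatment. Inverse Propensity of Sampling Weighting (IPSW) corrects for this with the help of a sample from that population. For categorical covariates, Colnet, Josse, Varoquaux and Scornet bounded the quadratic risk of IPSW at all sizes of the two samples, with the probability of treatment either known or estimated. We prove both bounds by one elementary argument of about a page. Each estimator is a weighted sum of cell means, and its squared error can be expanded directly, with no need to compute its variance first. The leading terms of the bounds are unchanged and the exponential remainders are smaller. The bias, the variance bounds and the limiting variances follow from the same expansion.

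\medskip\noindent
\textit{Keywords:} Average treatment effect; Generalization; IPSW; Post-stratification; Quadratic risk.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A trial measures the effect of a treatment on the people it enrolls. If the effect depends on characteristics that are distributed differently in a target population, the trial must be reweighted before its conclusion applies there \citep{cole,stuart}. The weights are learned from the $n$ trial units and from $m$ units of the target population, so the error depends on both $n$ and $m$.

\citet{colnet}, hereafter CJVS, quantify this dependence for categorical covariates. Their main results bound the quadratic risk of IPSW when the probability of treatment is known (their Theorem~3) and when it is estimated in each stratum (their Theorem~4).\footnote{Statement and appendix numbers of CJVS refer to the arXiv version of March 2024.} The proofs go through a long exact variance calculation for each estimator. We show that these calculations can be skipped.

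\paragraph{Outline}
Section~\ref{sec:setting} explains the idea on an example and reviews earlier work. Section~\ref{sec:notation} sets up the model and puts the estimators in a common form. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs, which rely on no result of CJVS, are in Appendix~\ref{app:proofs}. Appendix~\ref{app:reading} concerns two notations in their Theorem~4.

\section{Problem setting}\label{sec:setting}

\subsection{Toy example}

Suppose that a binary marker $X$ has frequency $p$ in the trial population and $q$ in the target population, and that the treatment effect is $\tau(1)$ for carriers and $\tau(0)$ for the others. The IPSW estimate is $\hat q\,\hat\tau(1)+(1-\hat q)\,\hat\tau(0)$. Here $\hat q$ comes from the target sample, while $\hat\tau(x)$ comes from the trial and is zero if stratum $x$ is empty. There are three sources of error: the outcomes are noisy, $\hat q$ differs from $q$, and a stratum may be missing from the trial.

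The first error is orthogonal to the other two. The second is the error of a sample mean. For the third, the term $\hat q\,\tau(1)$ is lost with probability $(1-p)^n$. The mean and the second moment of this loss are both of order $(1-p)^n$, whereas its standard deviation is of order $(1-p)^{n/2}$. An expansion of the squared error needs only the first two quantities. This is why it is both shorter and sharper than an argument based on variances.

\subsection{Related work}

\paragraph{Link with estimators based on cell means}
Separating the noise in occupied cells from the loss due to empty ones is the classical way to analyze partitioning regression estimates \citep[Chapter~4]{gyorfi}. Inequality~\eqref{eq:inverse} below is Lemma~4.1 of that book; see also \citet{chao}. We rederive it from the size-bias identity of the binomial law, which is also standard \citep{arratia}.

When the target distribution is known, IPSW is the plug-in estimator of off-policy evaluation in bandits. Its risk is bounded by \citet[Proposition~2]{li} for nonnegative mean rewards, and by \citet{ma} for bounded rewards. Both works add the squared bias to the variance. With discrete covariates, weighting by an estimated probability of treatment is known to give a difference of cell means \citep{miratrix,zeng}. \citet{herren} use this form and condition on the treatments to compute variances when no arm is empty.

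\paragraph{Theoretical results on IPSW}
The only proof of the two-sample bounds that we know is that of CJVS. They write each estimator as a weighted sum over strata and condition on the covariates. They then compute the bias and the exact variance of three estimators in turn, and bound the resulting terms. This requires nested uses of the law of total variance, the covariance matrix of the indicators of empty strata, and two quoted lemmas on inverse binomial moments. Chernoff's inequality gives the limits.

Two steps of that proof need completing. The calculation in their Appendix~A.3.3 ends with a remainder of exponent $n/2$, while their Theorem~3 states exponent $n$. In their Appendix~A.4.1, a conditional variance that depends on the random size of a stratum is taken out of an expectation.

\paragraph{Contributions}
The tools above are classical, and our contribution is a short route from them to the bounds of CJVS. It rests on three choices.
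\begin{itemize}
\item We never center the loss due to empty cells. The triangle inequality in $L^2$ then controls it, whatever the dependence between cells.
\item When the probability of treatment is estimated, we take each arm of a stratum as a cell. One calculation then covers all the estimators, and no moment of $1/\hat\pi_n$ has to be evaluated.
\item A single binomial identity gives both the finite sample constants and the limits. No concentration inequality is needed.
\end{itemize}
The argument also settles the two steps mentioned above.

\section{Notations and assumptions for causal identifiability}\label{sec:notation}

\subsection{Notations}

The covariate $X$ takes values in a finite set $\mathbb X$ of strata. The trial consists of $n\ge1$ iid copies of $(X,A,Y^{(0)},Y^{(1)})\sim P_{\mathrm R}$, with a binary treatment $A$ and square integrable potential outcomes. We observe $(X_i,A_i,Y_i)$ for $i\le n$. The target sample $\mathcal T$ is independent of the trial and consists of $m\ge1$ iid values of $X$ drawn from $P_{\mathrm T}$.

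The laws of $X$ in the two populations are $\pR$ and $\pT$, and the empirical frequencies are $\hR$ and $\hT$. A subscript $\mathrm R$ or $\mathrm T$ on a moment indicates the population. We write $\mu_a(x)$ and $\sigma_a^2(x)$ for the mean and variance of $Y^{(a)}$ given $X=x$ under $P_{\mathrm R}$. The estimand is
\[
\tau=\ET[\tau(X)],\qquad\text{where}\quad \tau(x)=\ET\big[Y^{(1)}-Y^{(0)}\mid X=x\big].
\]

\subsection{Identification assumptions}

We work throughout in the model of CJVS. As in their remark on stratified allocation, the probability of treatment may depend on the stratum.

\begin{assumption}[Bernoulli trial]\label{a:trial}
$Y=Y^{(A)}$ and $P_{\mathrm R}(A=1\mid X,Y^{(0)},Y^{(1)})=\pi(X)\in(0,1)$.
\end{assumption}

\begin{assumption}[Transportability]\label{a:transport}
$\tau(x)=\mu_1(x)-\mu_0(x)$ for all $x\in\mathbb X$.
\end{assumption}

\begin{assumption}[Support inclusion]\label{a:support}
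$\pR(x)>0$ for all $x\in\mathbb X$.
\end{assumption}

\subsection{Estimators}

\begin{definition}[IPSW]
The IPSW estimator with known $\pi$ is
\[
\hat\tau_{\pi,n,m}=\frac1n\sum_{i=1}^n\frac{\hT(X_i)}{\hR(X_i)}\,Y_i\left(\frac{A_i}{\pi(X_i)}-\frac{1-A_i}{1-\pi(X_i)}\right).
\]
The estimator $\hat\tau_{n,m}$ is obtained by replacing $\pi(x)$ with the proportion $\hat\pi_n(x)$ of treated units in stratum $x$, with $0/0=0$.
\end{definition}

We also allow $m=\infty$, meaning that $\hT=\pT$ and $1/m=0$. This gives the semi-oracle estimators of CJVS.

\paragraph{A common form}
For each estimator, we divide the strata into \emph{cells} and give every trial unit a response $W$, as in Table~\ref{tab:cells}. The stratum containing cell $c$ is $x_c$, and $c\subset x$ means $x_c=x$. Under $P_{\mathrm R}$, let $r_c$ be the probability of $c$, and let $w_c$ and $s_c^2$ be the mean and variance of $W$ given $c$. Let $N_c$ be the number of trial units in $c$ and $\bar W_c$ their average response, with $\bar W_c=0$ if $N_c=0$.

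The products $n\hR(x)$, $n\hR(x)\hat\pi_n(x)$ and $n\hR(x)(1-\hat\pi_n(x))$ count the units in stratum $x$ and in its two arms. Hence either estimator, denoted $\hat\tau$, satisfies
\begin{equation}\label{eq:form}
\hat\tau=\sum_c\hT(x_c)\,\bar W_c,\qquad\text{and}\qquad \tau(x)=\sum_{c\subset x}w_c
\end{equation}
by Assumptions~\ref{a:trial} and~\ref{a:transport}. The results are expressed through
\[
V(x)=\pR(x)\sum_{c\subset x}\frac{s_c^2}{r_c},\qquad b(x)=\sum_{c\subset x}|w_c|,\qquad \rho=\big(1-\min_c r_c\big)^n.
\]
In the two cases, $V$ is respectively the Horvitz--Thompson variance and the limiting difference-in-means variance:
\[
\VHT(x)=\ER\left[\frac{(Y^{(1)})^2}{\pi(x)}+\frac{(Y^{(0)})^2}{1-\pi(x)}\,\Big|\,X=x\right]-\tau(x)^2,
\qquad
\VDMi(x)=\frac{\sigma_1^2(x)}{\pi(x)}+\frac{\sigma_0^2(x)}{1-\pi(x)}.
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
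\hline
 & Known $\pi$: $\hat\tau_{\pi,n,m}$ & Estimated $\pi$: $\hat\tau_{n,m}$\\ \hline
Cells & $\{X=x\}$ & $\{X=x,\,A=a\}$\\
$W$ & $AY/\pi(X)-(1-A)Y/(1-\pi(X))$ & $(2A-1)Y$\\
$w_c$ & $\tau(x)$ & $(2a-1)\mu_a(x)$\\
$s_c^2$ & $\VHT(x)$ & $\sigma_a^2(x)$\\
$b(x)$ & $|\tau(x)|$ & $|\mu_1(x)|+|\mu_0(x)|$\\
$\min_c r_c$ & $\min_x\pR(x)$ & $\min_x(1-\tilde\pi(x))\pR(x)$\\ \hline
\end{tabular}
\caption{\textbf{The two estimators as sums of cell means.} Here $\tilde\pi=\max(\pi,1-\pi)$.}
\label{tab:cells}
\end{table}

\section{Theoretical results}\label{sec:results}

The bounds of CJVS share three leading terms. For a function $U$ on $\mathbb X$, we abbreviate them as
\[
\B(U)=\frac{2}{n+1}\ER\left[\frac{\pT(X)^2}{\pR(X)^2}U(X)\right]+\frac{\VT[\tau(X)]}{m}+\frac{2}{m(n+1)}\ER\left[\frac{\pT(X)(1-\pT(X))}{\pR(X)^2}U(X)\right].
\]

\subsection{Bias, variance and risk of the IPSW variants}

\begin{proposition}\label{prop:main}
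Under Assumptions~\ref{a:trial}--\ref{a:support}, for either estimator, all $n\ge1$ and all $1\le m\le\infty$,
\[
\E[\hat\tau]-\tau=-\sum_c\pT(x_c)\,w_c\,(1-r_c)^n,\qquad\text{so that}\quad \big|\E[\hat\tau]-\tau\big|\le\rho\,\ET[b(X)].
\]
Moreover $\E[(\hat\tau-\tau)^2]\le\B(V)+\Delta$, where
\[
\Delta:=\rho\left(\big(\ET[b(X)]\big)^2+\frac{\VT[b(X)]+2\,\ET[b(X)^2]}{m}\right)\le\rho\left(1+\frac2m\right)\ET[b(X)^2].
\]
\end{proposition}

Appendix~\ref{app:prop} contains the proof. The same expansion gives the limiting variances in Corollaries~1--3 of CJVS (Appendix~\ref{app:cor}).

\begin{corollary}[Asymptotics]\label{cor:limit}
Under the same assumptions, let $n,m\to\infty$ with $m/n\to\lambda\in[0,\infty]$. For either estimator, $\E[\hat\tau]\to\tau$ and
\[
\min(n,m)\Var[\hat\tau]\longrightarrow\min(1,\lambda)\,\ER\left[\frac{\pT(X)^2}{\pR(X)^2}V(X)\right]+\min(1,1/\lambda)\,\VT[\tau(X)].
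\]
\end{corollary}

Substituting the values for known $\pi$ from Table~\ref{tab:cells} into Proposition~\ref{prop:main} gives the first main bound.

\begin{theorem}[Risk of the IPSW]\label{thm:known}
Under Assumptions~\ref{a:trial}--\ref{a:support}, for all $n$ and $m$,
\[
\E\big[(\hat\tau_{\pi,n,m}-\tau)^2\big]\le\B(\VHT)+\left(1+\frac2m\right)\Big(1-\min_x\pR(x)\Big)^n\,\ET[\tau(X)^2].
\]
When $m=\infty$, the factor $\ET[\tau(X)^2]$ can be replaced by $(\ET|\tau(X)|)^2$.
\end{theorem}

These are Theorems~3 and~2 of CJVS, with the exponential term divided by two. Since the variance is at most the risk, the variance bounds in their Propositions~1 and~2 follow.

\subsection{Estimating the probability of treatment}\label{sec:pihat}

Let $Z_n(x)=n\hR(x)$. CJVS state their Theorem~4 in terms of the rescaled conditional variance of the difference in means in stratum $x$,
\[
\VDMn(x)=Z_n(x)\,\Var\Big[\sum_{c\subset x}\bar W_c\,\Big|\,X_1,\dots,X_n\Big].
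\]
Their bound on the risk of $\hat\tau_{n,m}$ is
\begin{equation}\label{eq:cjvs}
\B(\bVDM)+2\left(2+\frac3m\right)\Big(1-\min_x\,(1-\tilde\pi(x))\pR(x)\Big)^{n/2}M.
\end{equation}
Two of their notations are made explicit here. First, $\VDMn(x)$ is random, so the expectations in $\B$ must also average over the trial. We set $\bVDM(x)=\E[\VDMn(x)]$, the quantity studied in their Lemma~3. Second, they write $M=\E[(Y^{(1)})^2+(Y^{(0)})^2]$ without naming a population. The quantity that arises in their proof is
\[
M=\sum_x\pT(x)\,\ER\big[(Y^{(1)})^2+(Y^{(0)})^2\mid X=x\big].
\]
Appendix~\ref{app:reading} shows that the bound fails if $\VDMn$ is not averaged, or if $M$ is computed under $P_{\mathrm T}$ alone or $P_{\mathrm R}$ alone.

\begin{theorem}[Risk of the IPSW with $\hat\pi_n$]\label{thm:estimated}
Under Assumptions~\ref{a:trial}--\ref{a:support}, for all $n$ and $m$, and for both $U=\VDMi$ and $U=\bVDM$,
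\[
\E\big[(\hat\tau_{n,m}-\tau)^2\big]\le\B(U)+2\left(1+\frac2m\right)\Big(1-\min_x\,(1-\tilde\pi(x))\pR(x)\Big)^{n}\,\ET\big[\mu_1(X)^2+\mu_0(X)^2\big].
\]
\end{theorem}

Appendix~\ref{app:thm} contains the proof. As $\ET[\mu_1(X)^2+\mu_0(X)^2]\le M$, the choice $U=\bVDM$ implies \eqref{eq:cjvs}, and improves the exponent from $n/2$ to $n$. It also implies the variance bound in Proposition~3 of CJVS, whose remainder involves $\tilde\pi^2$, because $(1-p+pt)^2\le1-p+pt^2$ for $p,t\in[0,1]$.

The choice $U=\VDMi$ allows a direct comparison with Theorem~\ref{thm:known}. Within a stratum, $\VDMi(x)$ is the expected variance of the Horvitz--Thompson response given $A$, so $\VDMi\le\VHT$. Estimating $\pi$ therefore never increases the three leading terms, at any sample size.

\section{Conclusion and future work}\label{sec:conclusion}

The risk bounds of CJVS, together with their bias bounds, variance bounds and limiting variances, follow from one decomposition of the error of a sum of cell means. We have not revisited their results on the choice of covariates.

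\paragraph{Future work}
The remainder $\rho$ is governed by the rarest cell, so it says little when there are many cells. Bounds suited to that regime exist for a known target distribution \citep{ma} and for a single sample \citep{zeng}. Identity~\eqref{eq:risk} below is exact and could serve as a starting point for the two-sample case.

\newpage
\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Main proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main} and Theorem~\ref{thm:known}}\label{app:prop}

Let $h(k)=1/k$ for $k\ge1$ and $h(0)=0$. For a function $f$ on $\mathbb X$, the sum $\sum_x\hT(x)f(x)$ is a mean of $m$ iid terms. Its expectation is $\ET[f(X)]$, and two such sums have covariance $\Cov_{\mathrm T}(f(X),g(X))/m$. This also holds for $m=\infty$. In particular,
\[
\omega(x):=\E[\hT(x)^2]=\pT(x)^2+\frac{\pT(x)(1-\pT(x))}{m}.
\]

\paragraph{Decomposition}
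By \eqref{eq:form}, $\hat\tau-\tau=G+S-L$, where
\[
G=\sum_c\hT(x_c)\big(\bar W_c-w_c\one_{N_c>0}\big),\qquad
S=\sum_x\hT(x)\tau(x)-\tau,\qquad
L=\sum_c\hT(x_c)\,w_c\one_{N_c=0}.
\]
Condition on $\mathcal T$ and on the cell of every trial unit. Then $S$ and $L$ are fixed. The responses are independent, with mean $w_c$ and variance $s_c^2$ in cell $c$. So the terms of $G$ are independent and centered, with variances $\hT(x_c)^2s_c^2\,h(N_c)$. It follows that $\E[G]=\E[G(S-L)]=0$. Since $\mathcal T$ is independent of the trial,
\begin{equation}\label{eq:risk}
\E\big[(\hat\tau-\tau)^2\big]=\sum_c\omega(x_c)\,s_c^2\,\E[h(N_c)]+\frac{\VT[\tau(X)]}{m}+\E[L^2]-2\,\E[SL].
\end{equation}

\paragraph{Empty cells}
Put $\ell(x)=\sum_{c\subset x}w_c(1-r_c)^n$. Then $\E[L\mid\mathcal T]=\sum_x\hT(x)\ell(x)$ and $|\ell(x)|\le\rho\,b(x)$. The bias equals $-\E[L]=-\ET[\ell(X)]$, as claimed. As $S$ is a centered function of $\mathcal T$ and $|\tau(x)|\le b(x)$, the Cauchy--Schwarz inequality gives
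\[
\big|\E[SL]\big|=\frac{\big|\Cov_{\mathrm T}(\tau(X),\ell(X))\big|}{m}\le\frac{\rho\,\ET[b(X)^2]}{m}.
\]
Given $\mathcal T$, each $\one_{N_c=0}$ has $L^2$ norm at most $\sqrt\rho$. The triangle inequality, applied conditionally on $\mathcal T$, gives
\[
\E[L^2]\le\rho\,\E\Big[\Big(\sum_x\hT(x)b(x)\Big)^2\Big]=\rho\left(\big(\ET[b(X)]\big)^2+\frac{\VT[b(X)]}{m}\right)\le\rho\,\ET[b(X)^2].
\]
Thus $|\E[L^2]-2\,\E[SL]|\le\Delta\le\rho(1+2/m)\ET[b(X)^2]$.

\paragraph{Occupied cells}
Let $N\sim\mathrm{Bin}(n,r)$ and $N'\sim\mathrm{Bin}(n+1,r)$. From $(n+1)\binom nk=(k+1)\binom{n+1}{k+1}$ we get, for any function $g$, the size-bias identity
\begin{equation}\label{eq:sizebias}
(n+1)\,r\,\E[g(N)]=\E\big[N'g(N'-1)\big],
\end{equation}
where $k\,g(k-1)$ is read as $0$ at $k=0$. Since $k\,h(k-1)\le2$ for all $k$,
\begin{equation}\label{eq:inverse}
\E[h(N_c)]\le\frac{2}{(n+1)\,r_c}.
\end{equation}
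The first two terms of \eqref{eq:risk} therefore sum to at most
\[
\frac{2}{n+1}\sum_x\frac{\omega(x)}{\pR(x)}V(x)+\frac{\VT[\tau(X)]}{m}=\B(V).
\]
This proves Proposition~\ref{prop:main}. Theorem~\ref{thm:known} is the case $V=\VHT$, $b(x)=|\tau(x)|$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:cor}

Take $g=h$ and $r=r_c$ in \eqref{eq:sizebias}. The variable $N'h(N'-1)$ is bounded by $2$ and tends to $1$ in probability, so $n\,\E[h(N_c)]\to1/r_c$. Also $\omega(x)\to\pT(x)^2$. Hence $n$ times the first term of \eqref{eq:risk} tends to $\sum_x\pT(x)^2V(x)/\pR(x)$. The bias and $\Delta$ are $O(\rho)$ uniformly in $m$, and $n\rho\to0$. Subtracting the squared bias from \eqref{eq:risk} and multiplying by $\min(n,m)$ gives the limit. \qed

\subsection{Proof of Theorem~\ref{thm:estimated}}\label{app:thm}

For $U=\VDMi$, apply Proposition~\ref{prop:main} with $b^2\le2(\mu_1^2+\mu_0^2)$.

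For $U=\bVDM$, only the bound on the occupied cells changes. Fix $x$, and write $p=\pR(x)$ and $Z=Z_n(x)\sim\mathrm{Bin}(n,p)$. For a cell $c\subset x$, let $g_c(k)$ be the expectation of $h$ under $\mathrm{Bin}(k,r_c/p)$, so that $\E[h(N_c)\mid X_1,\dots,X_n]=g_c(Z)$. Given the covariates and the treatments, $\sum_{c\subset x}\bar W_c$ has variance $\sum_{c\subset x}s_c^2h(N_c)$. A variance is at least the expected conditional variance, so
\[
\VDMn(x)\ge\sum_{c\subset x}s_c^2\,Z\,g_c(Z).
\]
We have $g_c(0)=0$, hence $(k+1)g_c(k)\le2k\,g_c(k)$ for all $k\ge0$. We also have $g_c(k-1)\le2g_c(k)$ for $k\geq 1$, because one more unit raises a count by at most one and $h(j)\le2h(j+1)$. Now apply \eqref{eq:sizebias} with $N=Z$ and $N'=Z+\xi$, where $\xi$ is an independent Bernoulli variable of parameter $p$:
\[
(n+1)\,p\,\E[g_c(Z)]=p\,\E\big[(Z+1)g_c(Z)\big]+(1-p)\,\E\big[Zg_c(Z-1)\big]\le2\,\E\big[Zg_c(Z)\big].
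\]
Multiplying by $s_c^2$ and summing over $c\subset x$ yields
\[
\sum_{c\subset x}s_c^2\,\E[h(N_c)]\le\frac{2\,\bVDM(x)}{(n+1)\,\pR(x)}.
\]
So the first two terms of \eqref{eq:risk} sum to at most $\B(\bVDM)$, and the other two are bounded as before. \qed

\section{On the statement of Theorem 4 of CJVS}\label{app:reading}

The following examples are not used in the proofs. They show that the conventions of Section~\ref{sec:pihat} do not weaken the original statement, since the alternatives named there make it false.

\paragraph{The variance $\VDMn$ must be averaged}
Take two equally likely strata, $P_{\mathrm R}=P_{\mathrm T}$, $\pi=1/2$ and $m=n$. Let the potential outcomes be zero in the first stratum and standard Gaussian in the second. With positive probability the whole trial falls in the first stratum. On that event $\B(\VDMn)=0$, and only an exponentially small term remains in the bound. By Corollary~\ref{cor:limit}, the risk is of order $1/n$.

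\paragraph{The moment $M$ cannot be taken under $P_{\mathrm T}$}
Take one stratum, $n=1$ and $\pi=1/4$. Let both potential outcomes equal $1$ in the trial population and $0$ in the target population. Then $\tau=0$ and $\hat\tau_{n,m}=2A_1-1$, so the risk is $1$. But $\B(\bVDM)=3/4$, and the second moments under $P_{\mathrm T}$ vanish. The bias here is $-1/2$, so the outcome moments in the bias bound of their Proposition~3 must be read in the same way as $M$. That bound then follows from our Proposition~\ref{prop:main}.

\paragraph{The moment $M$ cannot be taken under $P_{\mathrm R}$}
Take two strata, with $\pT(x_0)=1$ and $\pR(x_0)=1/100$, and let $n=1$ and $\pi=1/2$. In both populations let $Y^{(1)}=\one_{X=x_0}$ and $Y^{(0)}=0$. Then $\tau=1$ and $\hat\tau_{n,m}=A_1\one_{X_1=x_0}$, so the risk is $0.995$. But $\B(\bVDM)=1/4$, and with moments under $P_{\mathrm R}$ the last term of \eqref{eq:cjvs} is at most $1/10$.

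\end{document}
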